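\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,float,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{The Cost of a Label in Quantum and Quantum-Inspired Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On low-rank, well-conditioned data, quantum and quantum-inspired algorithms estimate the decision value of a least squares support vector machine (LS-SVM) at polynomially related costs. A classifier, however, only has to return the sign of this value. We determine the expected cost of returning the sign for a random test vector with error probability $\delta$. When the decision value has a bounded density, the optimal number of queries is $\Theta(1/\delta)$ classically and $\Theta(\log^2(1/\delta))$ quantumly. The gap occurs already for training data of rank one. Up to the word length, it holds against every classical data structure for the test vector. When a test set is labeled jointly, the optimal quantum cost falls to $\Theta(\log(1/\delta))$ per label and the classical cost is unchanged. We also find the optimal quantum and classical costs of one label for every margin exponent. Thus an exponential gap in the average cost per label survives dequantization, although the gap on each individual input is polynomial.
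\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} 2014, Patrick Rebentrost, Masoud Mohseni and Seth Lloyd gave a quantum algorithm for the least squares support vector machine (LS-SVM) \cite{lssvm} whose cost is logarithmic in the size of the data \cite{qsvm}. After Ewin Tang showed that length-square sampling can stand in for quantum state preparation \cite{tang}, Chen Ding, Tian-Yi Bao and He-Liang Huang gave a classical LS-SVM algorithm with polylogarithmic cost on data of low rank and low condition number \cite{ding}.

Later, Nai-Hui Chia \textit{et al.} \cite{chia} and Ainesh Bakshi and Tang \cite{bt} generalized and accelerated such algorithms. Both papers argue that high precision gives no exponential quantum advantage in estimation, because reading a number to error $\epsilon$ costs $\mathrm{poly}(1/\epsilon)$ on either kind of machine. Recently, Shouvanik Chakrabarti \textit{et al.} proved that the gap in the Frobenius norm is essentially quartic for sampling problems \cite{quartic}, and Elies Gil-Fuster \textit{et al.} found the optimal quantum cost of evaluating a trained kernel model to additive error \cite{gil}. Exponential separations are known in other settings: cryptographic kernels \cite{lat}, sparse systems of high rank \cite{gl}, and memory size \cite{zhao}.

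These comparisons fix a precision or a margin in advance. The last step of the algorithm in \cite{ding} takes the \emph{sign} of an estimate, and its authors note that $\epsilon$ must be reduced until this sign is reliable. How far it must be reduced depends on the test vector. We therefore ask: \emph{what does it cost, on average over test vectors, to return the label that the exact LS-SVM would return?}

Table~\ref{tab} gives the answer, with matching upper and lower bounds. It depends on the margin exponent $\beta$, which says that at most a fraction $O(r^\beta)$ of the test vectors lie within distance $r$ of the hyperplane. A bounded density gives $\beta=1$. In that case, for dimension $n$ and error probability of order $n^{-1/2}$, a label costs $O(\log^2n)$ quantum queries and $\Omega(\sqrt n)$ classical ones. The training matrix in the lower bound has rank one and condition number one.

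\begin{table}[h]
\centering
\caption{Optimal queries per label at error rate $\delta$, up to constants, for bounded rank and condition number}
\label{tab}
\begin{tabular}{cccc}
\toprule
Margin exponent & Classical, one vector & Quantum, one vector & Quantum, test set\\
\midrule
$0<\beta<1$ & $\delta^{1-2/\beta}$ & $\delta^{1-1/\beta}$ & $\delta^{1-1/\beta}$\\
$\beta=1$ & $1/\delta$ & $\log^2(1/\delta)$ & $\log(1/\delta)$\\
$1<\beta<2$ & $\delta^{1-2/\beta}$ & $\log(1/\delta)$ & $1$\\
$\beta=2$ & $\log^2(1/\delta)$ & $\log(1/\delta)$ & $1$\\
$\beta>2$ & $\log(1/\delta)$ & $\log(1/\delta)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is by Andris Ambainis and Ronald de Wolf \cite{adw}. They showed, for OR under a power-law distribution, that averaging can turn a quadratic speedup into a much larger one (see also \cite{advice}). They also computed MAJORITY by doubling the precision, with upper and lower bounds a factor $\log^2n$ apart. Both the averaging principle and the doubling scheme are theirs. We show that ordinary classification problems lie exactly where the speedup stops being polynomial, and we determine all the logarithmic factors.

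Our first tool encodes the label as the sign of one eigenvalue of a bordered matrix, which avoids the precision overhead of matrix inversion. Augmented matrices were used in a linear solver by Dalzell \cite{dalzell}. Our second tool labels a test set at a cost proportional to the sum of the inverse margins, without knowing the individual margins. It uses the catalyst method of Belovs and Yolcu \cite{by}. Earlier ways of avoiding error-reduction logarithms are robust recovery \cite{bnrw} and the purifier of \cite{bj}. The quantum lower bounds use the polynomial method \cite{beals,nw} and the adversary method \cite{amb}. The classical ones go through communication, as in \cite{ms}, and rest on an inequality of Hadar \textit{et al.} \cite{hlps}.

\section{Preliminary}

\subsection{Notations}
We write $A^+$ for the pseudo inverse, $\|A\|_F$ for the Frobenius norm and $v(i)$ for an entry of a vector. Inner products are conjugate linear in the first argument. The relative entropy, in bits, between coins with probabilities $p$ and $p'$ is $\kl(p\|p')$.

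\subsection{Least squares SVM}
Let $X=(x_1,\dots,x_m)\in\mathbb R^{n\times m}$ hold the training vectors, let $y\in\{\pm1\}^m$ hold their labels, and let $0<\gamma\le\infty$. As in \cite{ding}, the hyperplane passes through the origin:
\[
\alpha=(X^TX+\gamma^{-1}I)^+y,\qquad w=X\alpha,\qquad f(x)=x^Tw.
\]
The \emph{label} of a test vector $x\ne0$ is $\sgn f(x)$. Any other output is an error.

If $\gamma<\infty$, put $s=\gamma^{-1/2}$. If $\gamma=\infty$, let $s>0$ be a lower bound on the nonzero singular values of $X$. The numbers $s$ and $\|X\|_F$ are known. Define
\[
a=\|X\|_F+s,\qquad F=\frac{a^2}{s^2},\qquad \nu(x)=\frac{a\,f(x)}{\sqrt m\,\|x\|}.
\]
For $\gamma=\infty$ and condition number $\kappa$, one can take $F\le4\kappa^2\operatorname{rank}X$. We call $\nu$ the margin. If $\|x\|\le a/\sqrt m$, in particular if $x$ is no longer than the root mean square training vector, then $|\nu|\ge|f|$.

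\begin{definition}
A distribution of inputs has margin exponent $\beta>0$ with constant $B\ge1$ if $\PP[|\nu|\le r]\le Br^\beta$ for all $r>0$.
\end{definition}

This is the analogue for $f$ of the condition of Mammen and Tsybakov \cite{mt}. The training set may be fixed or random. Implied constants depend only on $\beta$ and $B$.

\subsection{The access model}
The columns of $X$, the vector of their norms, $y$ and the test vectors are stored in the binary trees of \cite{tang,ding}. A \emph{classical query} reads an entry or a norm, or draws an index $i$ with probability $v(i)^2/\|v\|^2$ from a stored vector $v$.

A \emph{quantum query} reads an entry or a norm reversibly, or applies the usual preparation of $v/\|v\|$ or its inverse. This preparation first sets the magnitudes and then the signs. Queries may be controlled, and $v$ may be selected in superposition.

Either kind of query takes logarithmically many memory accesses. Entries come from a fixed finite set, and arithmetic is exact. A quantum algorithm may use measurements to decide when to stop.

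\subsection{The preliminary results}
A unitary $O$ is a block encoding of $H$ with normalization $\lambda$ if $H=\lambda\langle0|O|0\rangle$, where $|0\rangle$ is an ancilla state. We use the following standard facts.

\begin{lemma}[\cite{gslw,lc}]\label{lem:be}
With $O(1)$ queries, $X$ has a block encoding with normalization $\|X\|_F$, and a unit vector prepared by $O(1)$ queries has one with normalization $1$. Block encodings are closed under transposes, scalar multiples and block matrices with $O(1)$ blocks, where the normalizations add. For symmetric $H$, the encoding can be made Hermitian. Given a state $e$, phase estimation with $O(1+\lambda/\epsilon)$ uses of a Hermitian encoding has the following property: for each unit eigenvector $\chi$ of $H$, it returns the eigenvalue of $\chi$ to error $\epsilon$ with probability at least $0.95|\langle\chi,e\rangle|^2$.
\end{lemma}

The next lemma is Eq.~(10) in the arXiv version of \cite{hlps}, followed by data processing.

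\begin{lemma}[\cite{hlps}]\label{lem:hlps}
Alice holds $z\in\{\pm1\}^n$ and Bob holds $x\in\{\pm1\}^n$, where the pairs $(z(i),x(i))$ are independent pairs of uniform signs with correlation $\rho$. They exchange at most $T$ bits using public coins, and Alice then accepts with probability $p(\rho)$. Then $\kl(p(\rho)\|p(0))\le\rho^2T$.
\end{lemma}

\section{Classification Algorithms}

Alg.~\ref{alg1} labels one vector. It calls an estimator, classical or quantum, of a number $\vartheta$ that lies between $\frac45\nu$ and $\nu$. The estimators are given in Lemma~\ref{lem:est}.

\begin{algorithm}[H]
\caption{Labeling one vector.}\label{alg1}
\begin{algorithmic}[1]
\item[\textbf{Input:}] The training set, a test vector, and $\beta,B,\delta$.
\State\textbf{Init:} Set $B_1=5^\beta B$ and $K=\lceil\beta^{-1}\log_2(4B_1/\delta)\rceil$.
\For{$k=0,\dots,K$}
\State\textbf{Estimate:} Let $Z$ be the median of $O(K-k+1)$ estimates of precision $2^{-k}$, so that
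\Statex\qquad\quad $\PP[|Z-\vartheta|>2^{-k}]\le p_k:=2^{-(\beta+1)(K-k+1)}$.
\State\textbf{Find sign:} If $|Z|>2^{-k}$, return $\sgn Z$.
\EndFor
\State Return $+1$.
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg2} labels $N$ vectors together. Let $S$ denote the whole input, let $\mathcal E=(\mathbb C^2)^{\otimes N}$ be the space of label strings, and fix a unit vector $e_0\in\mathcal E$. Section~\ref{sec:acc2} constructs a space $\mathcal V$, a unitary $O_S$ on $\mathcal V$ that costs $O(1)$ queries, and a unitary $U$ on $\mathcal E\oplus\mathcal V$ that does not depend on $S$.

\begin{algorithm}[H]
\caption{Labeling a test set.}\label{alg2}
\begin{algorithmic}[1]
\item[\textbf{Input:}] The training set, $N$ test vectors, a cutoff $\tau>0$, and a number of steps $T$.
\State\textbf{Init:} Prepare $T^{-1/2}(e_0\oplus\dots\oplus e_0\oplus0)$ in $\mathcal E^{\oplus T}\oplus\mathcal V$.
\State\textbf{Convert:} For $j=1,\dots,T$, apply $O_S$ to $\mathcal V$, and then $U$ to the sum of the $j$-th copy of $\mathcal E$ and $\mathcal V$.
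\State\textbf{Measure:} If the outcome lies in a copy of $\mathcal E$, return its label string. Otherwise return any string.
\end{algorithmic}
\end{algorithm}

For $q\in\{1,2\}$ and $0<\delta\le1/2$, define
\[
\Phi_q=\begin{cases}\delta^{1-q/\beta},&\beta<q,\\ \log^2(1/\delta),&\beta=q,\\ \log(1/\delta),&\beta>q,\end{cases}
\qquad\qquad
\Lambda=\begin{cases}\delta^{1-1/\beta},&\beta<1,\\ \log(1/\delta),&\beta=1,\\ 1,&\beta>1.\end{cases}
\]
The following theorems are our main results. The upper bounds are proved in Sections~\ref{sec:acc} and~\ref{sec:com}, and the lower bounds in Section~\ref{sec:low}. In the lower bounds, $\delta$ is sufficiently small and $C$ is a sufficiently large constant, both depending on $\beta$.

\begin{theorem}[One vector]\label{thm1}
(a) Under margin exponent $\beta$, Alg.~\ref{alg1} errs with probability at most $\delta$. Its expected cost is $O(F\Phi_1)$ quantum queries or $O(F^6\Phi_2)$ classical queries.

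(b) For every $n\ge C\delta^{-2/\beta}$, there is a distribution with margin exponent $\beta$, $B=2$, $\operatorname{rank}X=1$ and $F=4$ on which error probability $\delta$ requires, in expectation, $\Omega(\Phi_1)$ quantum queries and $\Omega(\Phi_2)$ classical queries.

(c) On this distribution, every classical protocol with error probability at most $\delta$ between a party holding the training set and a party holding the test vector exchanges $\Omega(\Phi_2)$ bits in expectation.
\end{theorem}

\begin{theorem}[A test set]\label{thm2}
Suppose each of $N$ test vectors has margin exponent $\beta$. Consider the task of making at most $\delta N$ errors, with probability at least $2/3$, within a fixed query budget.

(a) A budget of $O(FN\Lambda)$ quantum queries or $O(F^6N\Phi_2)$ classical queries suffices.

(b) For $N\ge1/\delta$ and $n\ge CN^{2/\beta}$, there is such a distribution with $B=2$, $\operatorname{rank}X=1$ and $F=4$ that requires $\Omega(N\Lambda)$ quantum queries. If $\beta<2$, it requires $\Omega(N\Phi_2)$ classical queries.
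\end{theorem}

\section{Accuracy}\label{sec:acc}

We use three lemmas, whose proofs are in Appendix~\ref{app:A}. Put $c=s/12$.

\begin{lemma}\label{lem:border}
For each test vector there is a real symmetric matrix $H$ with a Hermitian block encoding that costs $O(1)$ queries. Its normalization $\lambda=O(a)$ depends only on $s$ and $\|X\|_F$. For a fixed basis vector $e_\star$, the following hold.
\begin{enumerate}
\item There is a real vector $\zeta$ with $\langle e_\star,\zeta\rangle=1$, $\|\zeta\|^2\le2$ and $H\zeta=(c^2\nu/a)e_\star$.
\item There is a unit eigenvector $\chi$ with $|\langle\chi,e_\star\rangle|^2\ge4/5$ and eigenvalue $c^2\vartheta/a$, where $\vartheta$ lies between $\frac45\nu$ and $\nu$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:border} identifies the label with the sign of an eigenvalue. No approximation is involved, however small the margin is.

\begin{lemma}\label{lem:est}
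For $0<\epsilon\le1$, this $\vartheta$ can be estimated to error $\epsilon$ with probability at least $3/4$ by $O(F/\epsilon)$ quantum queries. The number $\vartheta=\nu$ can be so estimated by $O(F^6/\epsilon^2)$ classical queries in expectation.
\end{lemma}

For Alg.~\ref{alg2} we replace the label by a qubit whose basis states stand for $+1$ and $-1$:
\[
\psi(\nu)=\tfrac12\bigl(1+e^{i\omega},\,1-e^{i\omega}\bigr),\qquad\omega=\operatorname{arccot}(\nu/\tau)\in(0,\pi).
\]

\begin{lemma}\label{lem:factor}
Measuring $\psi(\nu)$ gives the wrong label with probability at most $\min(1,\tau^2/\nu^2)$. There are vectors $P_\nu,Q_\nu$ in a Hilbert space, with squared norms at most $2/\max(|\nu|,\tau)$, such that for all real $\nu,\nu'$,
\[
1-\langle\psi(\nu),\psi(\nu')\rangle=(\nu-\nu')\langle P_\nu,Q_{\nu'}\rangle.
\]
\end{lemma}

\subsection{The error of Alg.~\ref{alg1}}
Let $R_k$ be the probability of reaching round $k$, where round $K+1$ is the last line. Call round $k$ accurate if $|Z-\vartheta|\le2^{-k}$. An accurate round never returns a wrong label, and it does return a label if $|\vartheta|>2^{1-k}$.

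Let $k_0$ be the least $i\ge0$ with $|\vartheta|>2^{1-i}$. For $i\ge1$, the event $k_0\ge i$ implies $|\nu|\le5\cdot2^{-i}$. Hence $\PP[k_0\ge i]\le B_12^{-\beta i}$ for all $i\ge0$. If $k_0=i<k$, round $k$ is reached only if round $i$ is inaccurate, which has probability at most $p_i\le2^{-(\beta+1)(k-i)}$. Therefore
\begin{equation}\label{eq:reach}
R_k\le B_1\sum_{i=0}^k2^{-\beta i}2^{-(\beta+1)(k-i)}\le2B_12^{-\beta k}.
\end{equation}
The error probability is at most $\sum_{k\le K}R_kp_k+R_{K+1}\le4B_12^{-\beta K}\le\delta$.

\subsection{The error of Alg.~\ref{alg2}}\label{sec:acc2}
We first give a guarantee that involves no distribution. Write $\nu_l$ for the margin of the $l$-th test vector.

\begin{theorem}\label{thm3}
Given $\tau>0$ and $W\ge1$, Alg.~\ref{alg2} with $T=O(FW)$ has the following property. On every input with
\[
\sum_{l=1}^N\frac1{\max(|\nu_l|,\tau)}\le W,
\]
its output is within total variation distance $1/10$ of a measurement of $\Psi_S=\psi(\nu_1)\otimes\dots\otimes\psi(\nu_N)$.
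\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:border} to the $l$-th test vector to obtain $H_l$, its encoding $O_l$, and $\zeta_l$. Primes denote the same objects for a second input $S'$. Put $\Gamma=\lambda a/c^2=O(F)$. By the symmetry of $H_l$ and part 1 of the lemma,
\begin{equation}\label{eq:diff}
\Gamma\bigl\langle|0\rangle\zeta_l,(O_l-O_l')|0\rangle\zeta_l'\bigr\rangle
=\frac a{c^2}\bigl(\langle H_l\zeta_l,\zeta_l'\rangle-\langle\zeta_l,H_l'\zeta_l'\rangle\bigr)=\nu_l-\nu_l'.
\end{equation}
Let $\Psi_{<l}$ be the product of the first $l-1$ factors of $\Psi_S$, and define
\[
A_S=\sqrt\Gamma\bigoplus_l\Psi_{<l}\otimes P_{\nu_l}\otimes|0\rangle\zeta_l,\qquad
B_S=\sqrt\Gamma\bigoplus_l\Psi_{<l}\otimes Q_{\nu_l}\otimes|0\rangle\zeta_l.
\]
There are finitely many inputs, so the spaces can be taken finite dimensional. Let $O_S$ act as $O_l$ on the last factor of the $l$-th summand. It is a Hermitian unitary and costs $O(1)$ queries. By (\ref{eq:diff}) and Lemma~\ref{lem:factor}, we get a telescoping sum:
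\[
\langle A_S,(O_S-O_{S'})B_{S'}\rangle=\sum_l\langle\Psi_{<l},\Psi'_{<l}\rangle\bigl(1-\langle\psi(\nu_l),\psi(\nu_l')\rangle\bigr)=1-\langle\Psi_S,\Psi_{S'}\rangle.
\]

The rest is the catalyst argument of \cite{by}. Let $\mathcal V$ be the sum of two copies of the above space, with $O_S$ acting on each. Set
\[
v_S=\tfrac12\bigl((O_SA_S+B_S)\oplus(A_S-O_SB_S)\bigr).
\]
Expanding and using $O_S^2=I$ gives
\begin{align*}
\langle v_S,v_{S'}\rangle-\langle O_Sv_S,O_{S'}v_{S'}\rangle
&=\tfrac12\langle A_S,(O_S-O_{S'})B_{S'}\rangle+\tfrac12\overline{\langle A_{S'},(O_{S'}-O_S)B_S\rangle}\\
&=1-\langle\Psi_S,\Psi_{S'}\rangle.
\end{align*}
So the families $e_0\oplus O_Sv_S$ and $\Psi_S\oplus v_S$ have the same Gram matrix. Hence one unitary $U$ maps the first to the second for all $S$.

With this $U$, Step 2 maps $T^{-1/2}(e_0\oplus\dots\oplus e_0\oplus v_S)$ to $T^{-1/2}(\Psi_S\oplus\dots\oplus\Psi_S\oplus v_S)$. Dropping $v_S$ at both ends shows that the actual final state is within distance $2\|v_S\|/\sqrt T$ of $T^{-1/2}(\Psi_S\oplus\dots\oplus\Psi_S\oplus0)$. Under the hypothesis, $\|A_S\|^2,\|B_S\|^2\le4\Gamma W$, so $\|v_S\|^2\le8\Gamma W$. Thus $T=\lceil3200\,\Gamma W\rceil$ suffices.
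\end{IEEEproof}

Now assume margin exponent $\beta$. Put $\beta_0=\min(\beta,1)$ and $\tau=(\delta/(20B))^{1/\beta_0}$. The margin condition also holds with exponent $\beta_0$, so
\begin{equation}\label{eq:soft}
\E\min(1,\tau^2/\nu_l^2)\le\int_0^1\PP[|\nu_l|\le\tau/\sqrt u]\,du\le2B\tau^{\beta_0}=\delta/10.
\end{equation}
By Markov's inequality, measuring $\Psi_S$ gives more than $\delta N$ errors with probability at most $1/10$.

\section{Complexity}\label{sec:com}

\subsection{Labeling one vector}
Let $q=1$ for the quantum estimator and $q=2$ for the classical one. By Lemma~\ref{lem:est} and (\ref{eq:reach}), the expected cost of Alg.~\ref{alg1} is $O(F)$ or $O(F^6)$, respectively, times
\begin{equation}\label{eq:sum}
\sum_{k=0}^K2^{(q-\beta)k}(K-k+1)=\Theta(\Phi_q).
\end{equation}
Here we used $2^{-\beta K}=\Theta(\delta)$. The last terms dominate if $\beta<q$, the first terms dominate if $\beta>q$, and the sum is $\Theta(K^2)$ if $\beta=q$. This proves Theorem~\ref{thm1}(a).

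\subsection{Labeling a test set}
For each test vector,
\begin{equation}\label{eq:W}
\E\frac1{\max(|\nu_l|,\tau)}=\int_\tau^\infty\frac{\PP[|\nu_l|\le r]}{r^2}\,dr\le1+B\int_\tau^1r^{\beta-2}dr=O(\Lambda).
\end{equation}
Let $W$ be $10N$ times this bound. The hypothesis of Theorem~\ref{thm3} then fails with probability at most $1/10$. In total, Alg.~\ref{alg2} fails with probability at most $3/10$ and makes $O(FN\Lambda)$ queries.

Classically, run Alg.~\ref{alg1} with error $\delta/10$ on each vector, and stop at ten times the bound on the expected total cost. By Markov's inequality this fails with probability at most $1/5$. This proves Theorem~\ref{thm2}(a).

\section{Lower Bounds}\label{sec:low}

\subsection{The datasets}
Fix $y\in\{\pm1\}^m$, draw $z\in\{\pm1\}^n$ uniformly, and let $x_j=y_jz$. Take $\gamma=\infty$ and $s=\|X\|_F=\sqrt{mn}$. Then $X$ has rank one, $F=4$ and $w=z/n$.

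The test vector is a noisy copy of $z$ or $-z$. Draw $t\in[-1,1]$ with density $\frac\beta2|t|^{\beta-1}$, which is uniform when $\beta=1$. Given $t$ and $z$, let the products $x(i)z(i)$ be independent signs with mean $t$. Then $f(x)$ is the average of these products, and $\nu=2f$. Call this law $\mathcal P$.

Let $\mathcal G$ be the event $|f-t|\le|t|/2$. By Hoeffding's inequality,
\begin{equation}\label{eq:good}
\mathcal P(\mathcal G^c)\le\E\,2e^{-nt^2/8}=O(n^{-\beta/2}).
\end{equation}
For $n\ge C\delta^{-2/\beta}$ this is at most $\delta$. The distribution in Theorem~\ref{thm1} is $\mathcal P$ conditioned on $\mathcal G$. Under it, the label is $\sgn t$ and $|\nu|\ge|t|$, so the margin condition holds with $B=2$.

We give the training set to the algorithm for free. All entries of $x$ have the same magnitude, so a quantum query to $x$ can be simulated by $O(1)$ queries to its signs. Under $\mathcal P$, a classical algorithm with $T$ queries sees at most $T$ independent signs of mean $t$. Bob can supply these to Alice by sending entries of $x$ in order, at one bit per query. The classical arguments below therefore cover queries and communication together.

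\subsection{Proof of Theorem~\ref{thm1}(b) and (c)}
Let $r\le1/8$, and consider a procedure whose cost is always at most $T$. Let $p_+$ and $p_-$ be its acceptance probabilities under $\mathcal P$, conditioned on $t\in[r,2r]$ and on $-t\in[r,2r]$. Again $q=1$ in the quantum case and $q=2$ in the classical case.

\begin{lemma}\label{lem:scale}
There are constants $c_1>0$ and $0<\eta_0\le1/4$ such that, for $0<\eta\le\eta_0$,
\[
p_-\le\eta\quad\text{and}\quad T\le c_1r^{-q}\log(1/\eta)\quad\Longrightarrow\quad p_+\le1/4.
\]
In the classical case we also have $\kl(p_+\|p_-)\le36r^2T$ for every $T$.
\end{lemma}

Lemma~\ref{lem:scale}, proved in Appendix~\ref{app:B}, gives the cost of one scale of margins. We now add up the scales.

For $k\ge3$, put $r_k=2^{-k}$ and
\[
\pi_k=\mathcal P(t\in[r_k,2r_k])=\tfrac12(2^\beta-1)2^{-\beta k},\qquad\eta_k=2\delta/\pi_k,\qquad T_k=c_1r_k^{-q}\log(1/\eta_k).
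\]
Let $K$ be the largest index with $\eta_K\le\eta_0$. Take an algorithm with error probability at most $\delta$. Call a run bad if $\mathcal G$ fails or the correct label is not returned. Under $\mathcal P$, bad runs have probability at most $2\delta$.

Fix $3\le k\le K$, and accept if the algorithm returns $+1$ at cost at most $T_k$. For $t<0$ every accepting run is bad, so $p_-\le\eta_k$. Lemma~\ref{lem:scale} gives $p_+\le1/4$. Given $t\in[r_k,2r_k]$, the run is therefore neither bad nor accepting with probability at least $1-\eta_k-1/4\ge1/2$. In such a run, $\mathcal G$ holds and the cost exceeds $T_k$. Hence
\[
\E[\text{cost}\mid\mathcal G]\ge\frac12\sum_{k=3}^K\pi_kT_k=\Omega\Bigl(\sum_{k=3}^K2^{(q-\beta)k}(K-k+1)\Bigr)=\Omega(\Phi_q),
\]
as in (\ref{eq:sum}).

\subsection{Proof of Theorem~\ref{thm2}(b)}
Draw $N$ test vectors as above, independently given $z$, with means $t_1,\dots,t_N$. Condition on $\mathcal G$ for all of them. By (\ref{eq:good}), this event has probability at least $0.99$ when $n\ge CN^{2/\beta}$, so the margin condition holds with $B=2$.

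Take a successful algorithm with budget $T$, and work from now on without the conditioning. With probability at least $0.66$, at most $\delta N$ outputs differ from $\sgn t_l$.

Let $K$ now be the largest index with $\pi_K\ge200\delta$, and let $3\le k\le K$. The number of vectors with $|t_l|\in[r_k,2r_k]$ has mean $\mu_k=2\pi_kN\ge400\delta N\ge400$ and variance at most $\mu_k$. The expected number of errors among them is thus at most $\delta N+0.34\mu_k+\sqrt{\mu_k}\le0.4\mu_k$. So, for a uniformly random $l$,
\begin{equation}\label{eq:04}
\PP\bigl[\text{output }l\ne\sgn t_l\ \big|\ |t_l|\in[r_k,2r_k]\bigr]\le0.4.
\end{equation}

\subsubsection{Classical algorithms}
Alice places Bob's vector at a random position $l$, generates the other vectors herself, and runs the algorithm. Her expected cost is at most $T/N$. By (\ref{eq:04}), the probability of the output $+1$ is larger by at least $0.2$ when $t\in[r_K,2r_K]$ than when $-t\in[r_K,2r_K]$.

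Count only the runs of cost at most $c_2r_K^{-2}$, for a small constant $c_2$. By Lemma~\ref{lem:scale} and Pinsker's inequality, they contribute at most $0.1$ to this difference. So the cost exceeds $c_2r_K^{-2}$ with probability at least $0.1\pi_K$. This gives $T/N=\Omega(\delta^{1-2/\beta})$.

\subsubsection{Quantum algorithms}
Let $S$ be the random input together with its means. Form $S^l$ as follows. Flip each product of sign $\sgn t_l$ in the $l$-th vector independently with probability $2|t_l|/(1+|t_l|)$, and replace $t_l$ by $-t_l$. The pair $(S,S^l)$ is exchangeable. Given either member, each entry of the $l$-th vector differs in the other with probability at most $2|t_l|$.

Defer all measurements, let $\phi_S$ be the current state of the algorithm, and define
\[
V=\sum_{l=1}^N\E\,\frac{1-|\langle\phi_S,\phi_{S^l}\rangle|}{|t_l|}.
\]
Initially $V=0$. Let $u_{l,i}(S)$ be the squared amplitude with which the next sign query addresses entry $i$ of vector $l$. The query changes the $l$-th inner product by at most the sum of $u_{l,i}(S)+u_{l,i}(S^l)$ over the entries $i$ that differ. It therefore increases $V$ by at most $4\sum_{l,i}\E\,u_{l,i}(S)\le4$. At the end, $V=O(T)$.

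Let $\Delta_l$ be the total variation distance between the outputs on $S$ and on $S^l$. The final states satisfy $1-|\langle\phi_S,\phi_{S^l}\rangle|\ge\Delta_l^2/2$. The two inputs have opposite values of $\sgn t_l$. By (\ref{eq:04}), for random $l$ and given $|t_l|\in[r_k,2r_k]$, the mean of $\Delta_l$ is at least $1-0.4-0.4=0.2$. Jensen's inequality now gives
\[
V\ge\sum_{k=3}^K\frac{0.02\,\mu_k}{2r_k}=\Omega\Bigl(N\sum_{k=3}^K2^{(1-\beta)k}\Bigr)=\Omega(N\Lambda).
\]

\section{Discussion}

\subsection{The cause of the gap}
Up to logarithms, a label of margin $\nu$ costs $1/|\nu|$ quantum queries and $1/\nu^2$ classical ones. Against a bounded density, the integral of the first diverges only logarithmically at zero, while that of the second diverges polynomially. The exponential gap is thus a statement about the mean cost per label, which governs the throughput of a classifier.

It is not an exponential gap in the worst-case or the total running time. For $\beta=1$, Alg.~\ref{alg1} occasionally makes a coherent run of order $1/\delta$ queries. For a test set with $\delta=1/N$, the totals are $\Theta(N\log N)$ and $\Theta(N^2)$.

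\subsection{Rotations and other data structures}
In \cite{ding} it is suggested that a random rotation of the data may improve the sampling. Theorem~\ref{thm1}(c) shows that no preprocessing of this kind closes the gap. Suppose the test vector is stored in $2^D$ cells of $D$ bits, computed in any way from that vector and public randomness. The training set may be preprocessed without restriction. A probe can be simulated by $2D$ bits of communication, so a label needs $\Omega(\Phi_2/D)$ probes in expectation. The quantum algorithms use only the original trees.

\subsection{LS-SVM with polynomial kernels}
For unit vectors, a query to $x^{\otimes p}$ costs $O(p)$ queries to $x$ in either model. Our upper bounds therefore hold for the kernel $(x^Tx')^p$ with an extra factor $p$. Here $F$ and $\nu$ are defined from the tensor powers.

\subsection{Labeling without a margin condition}
Signs of separate noisy estimates need not agree with any one hyperplane. If we only ask for the exact labels of some hyperplane close to that of the LS-SVM, no assumption on the margins is needed. A small random bias produces $\beta=1$ on every dataset.

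\begin{theorem}\label{thm4}
Let $0<\epsilon\le1/4$ and $N\ge2$. For any training set and any $N$ test vectors of length at most $a/\sqrt m$, a quantum algorithm with $O(F\epsilon^{-1}N\log N)$ queries returns, with probability at least $2/3$, a number $b\in[-\epsilon,\epsilon]$ and all $N$ signs of $f(x)+b$. For large $n$, a classical algorithm for this task needs $\Omega(N^2/\epsilon^2)$ queries, even when $\operatorname{rank}X=1$ and $F=4$.
\end{theorem}

The proof is in Appendix~\ref{app:C}.

\section{Conclusion}
We have found the optimal dependence on the error rate of the cost of an LS-SVM label. Quantum and quantum-inspired algorithms are polynomially related for margin exponents $\beta<1$ and $\beta\ge2$. For $1\le\beta<2$, which includes decision values with a bounded density, their average costs are exponentially far apart.

Two matters remain open. We have not optimized the dependence on $F$. Also, while Alg.~\ref{alg1} uses only polylogarithmically many gates per query, we have bounded only the queries of Alg.~\ref{alg2}, and have not given an efficient circuit for $U$.

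\appendices

\section{Proofs of the Lemmas in Section~\ref{sec:acc}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:border}}
\begin{IEEEproof}
We first write $w$ as part of the solution of a well-conditioned system. For $\gamma<\infty$ and $\gamma=\infty$, respectively, take
\[
M=\begin{pmatrix}sI&X^T\\X&-sI\end{pmatrix},\qquad
M=\begin{pmatrix}sI&X^T&0\\X&0&0\\0&sI&-X\end{pmatrix}.
\]
In the first case, $M$ maps $((y-X^Tw)/s,\,w)$ to $(y,0)$, and $M^2=\operatorname{diag}(s^2I+X^TX,\,s^2I+XX^T)\succeq s^2I$.

In the second case, $M$ maps $((y-X^Tw)/s,\,w,\,s\alpha)$ to $(y,0,0)$. In singular vector bases, each singular value $\sigma\ge s$ of $X$ contributes a block with
\[
\begin{pmatrix}s&\sigma&0\\\sigma&0&0\\0&s&-\sigma\end{pmatrix}^{-1}
=\begin{pmatrix}0&1/\sigma&0\\1/\sigma&-s/\sigma^2&0\\s/\sigma^2&-s^2/\sigma^3&-1/\sigma\end{pmatrix}.
\]
This inverse has norm at most $\sqrt6/s$. The null directions of $X$ and $X^T$ contribute the singular value $s$ and the kernel $0\oplus0\oplus\ker X$.

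In both cases, the nonzero singular values of $M$ are at least $s/3=4c$. Let $u$ have $x/\|x\|$ in its second block and zeros elsewhere. Let $v$ have $y/\sqrt m$ in its first block and zeros elsewhere. Then $u\perp\ker M$, $v\in\operatorname{range}M$, and $u^TM^+v=\nu/a$. Define
\[
G=\begin{pmatrix}0&M^T\\M&0\end{pmatrix},\qquad h=\frac1{\sqrt2}\begin{pmatrix}u\\v\end{pmatrix},\qquad H=\begin{pmatrix}-G&ch\\ch^T&0\end{pmatrix},
\]
and let $e_\star$ be the last basis vector. Lemma~\ref{lem:be} gives the block encoding of $H$. The unit vector $h$ lies in the range of $G$, with $h^TG^+h=\nu/a$ and $\|G^+\|\le1/(4c)$. Part 1 holds with $\zeta=(cG^+h,1)$.

For part 2, restrict $G$ to its range. For $|\theta|\le2c$ we have $\|(G+\theta I)^{-1}\|\le1/(2c)$. So the function
\[
g(\theta)=\theta-c^2h^T(G+\theta I)^{-1}h
\]
has derivative $1+c^2\|(G+\theta I)^{-1}h\|^2\in[1,5/4]$. Also $g(0)=-c^2\nu/a$ and $|g(0)|\le c/4$. Hence $g$ has a root $\theta$ between $\frac45c^2\nu/a$ and $c^2\nu/a$. Direct multiplication shows that $(c(G+\theta I)^{-1}h,\,1)$ is an eigenvector of $H$ with eigenvalue $\theta$. Its squared norm is at most $5/4$.
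\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:est}}
\begin{IEEEproof}
For the quantum estimator, run phase estimation on $e_\star$ with precision $\epsilon c^2/a$ and multiply the result by $a/c^2$. This takes $O(F/\epsilon)$ queries and succeeds with probability at least $0.95\cdot4/5>3/4$.

The classical estimator combines stochastic gradient steps, as in \cite{gst}, with random truncation \cite{rg}. Let $A=(XX^T+\gamma^{-1}I)/a^2$, so that $A\succeq I/F$ on the column space of $X$. Sample $(i,j)$ with probability $X_{ij}^2/\|X\|_F^2$, and put
\[
\hat Av=\frac1{a^2}\Bigl(\frac{\|X\|_F^2\,v(i)}{X_{ij}}\,x_j+\gamma^{-1}v\Bigr).
\]
Then $\E\hat Av=Av$ and $(\E\|\hat Av\|^2)^{1/2}\le(\|X\|_F^2+\gamma^{-1})\|v\|/a^2\le\|v\|$.

Let $v_0=my_jx_j$ for a uniform $j$, and let $v_{k+1}=v_k-\hat A_kv_k/F$ with independent copies $\hat A_k$. All iterates lie in the column space. With $p=1/(2F^2)$, we get
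\[
\E\|v_{k+1}\|^2\le(1-2F^{-2}+F^{-2})\,\E\|v_k\|^2\le(1-p)^2\,\E\|v_k\|^2.
\]
Moreover, $\E\|v_0\|^2\le ma^2$ and $\sum_k\E v_k=FA^+Xy=Fa^2w$.

Draw $L\ge0$ with $\PP[L=k]=p(1-p)^k$, sample an index $i$ from $x$, and output
\[
Y=\frac{\|x\|\,v_L(i)}{x(i)\,Fa\sqrt m\;p(1-p)^L}.
\]
Then $\E Y=\nu$ and $\E Y^2\le F^{-2}\sum_k(1-p)^k/p=4F^2$. Each $v_k$ is kept as a combination of at most $k+1$ columns. So $Y$ costs $O((L+1)^2)$ queries, which is $O(F^4)$ in expectation. By Chebyshev's inequality, the mean of $\lceil16F^2/\epsilon^2\rceil$ copies suffices.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:factor}}
\begin{IEEEproof}
For $\nu>0$, the wrong label has probability $\sin^2(\omega/2)$, and $\omega=\arctan(\tau/\nu)\le\tau/\nu$. The case $\nu<0$ is symmetric. Next,
\[
1-\langle\psi(\nu),\psi(\nu')\rangle=\frac{1-e^{i(\omega'-\omega)}}2=\frac i2(\omega-\omega')\int_0^1e^{i\xi(\omega'-\omega)}d\xi.
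\]
From $\omega=\frac\pi2-\int_\tau^\infty\frac{\nu\,du}{\nu^2+u^2}$ we obtain
\[
\omega-\omega'=(\nu-\nu')\int_\tau^\infty\frac{\nu\nu'-u^2}{(\nu^2+u^2)(\nu'^2+u^2)}\,du.
\]
The identity therefore holds in $L^2([0,1]\times[\tau,\infty);\mathbb C^2)$ with
\[
P_\nu(\xi,u)=e^{i\xi\omega}\frac{(\nu,u)}{\nu^2+u^2},\qquad Q_\nu(\xi,u)=\frac i2e^{i\xi\omega}\frac{(\nu,-u)}{\nu^2+u^2}.
\]
Both squared norms are at most $\int_\tau^\infty du/(\nu^2+u^2)\le\min\bigl(1/\tau,\pi/(2|\nu|)\bigr)$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:scale}}\label{app:B}
Let $p(t)$ be the acceptance probability given $t$.

\subsection{The classical case}
Fix $t\in[r,2r]$, so that $t\le1/4$. Before running the protocol, let the parties use public coins to replace each pair of entries, independently with probability $t$, by a uniformly random pair of opposite signs. This changes the correlation from $\rho$ to $(1-t)\rho-t$. The result is $-t$ for $\rho=0$, and it is $t$ for $\rho=2t/(1-t)\le6r$.

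Lemma~\ref{lem:hlps} gives $\kl(p(t)\|p(-t))\le36r^2T$. By joint convexity and the symmetry of the law of $t$, we get $\kl(p_+\|p_-)\le36r^2T$. If $p_-\le\eta$, the left side is at least $p_+\log_2(1/\eta)-1$. So $p_+\le1/4$ whenever $\eta\le2^{-8}$ and $T\le r^{-2}\log_2(1/\eta)/288$.\hfill$\blacksquare$

\subsection{The quantum case}
For fixed $z$, the acceptance probability is a multilinear polynomial of degree $d=O(T)$ in the signs of $x$ \cite{beals}. Hence $p(t)$ is a polynomial of degree at most $d$, with $0\le p\le1$ on $[-1,1]$. Bernstein's growth inequality gives, for complex $\xi$,
\[
|p(\xi)|\le\bigl(|\xi|+\sqrt{1+|\xi|^2}\bigr)^d\le e^{d|\xi|}.
\]
Let $\tilde p$ be the Taylor polynomial of $p$ at $0$ of degree less than $L$. Cauchy's estimates on the circle of radius $1000r$ show that
\[
|p-\tilde p|\le\varepsilon_L:=2e^{1000rd}500^{-L}\qquad\text{on }[-2r,2r].
\]

The density of $t$ varies by a factor of at most $2^{|\beta-1|}$ on $[-2r,-r]$. So the uniform average of $|\tilde p|$ on this interval is at most $\eta'+\varepsilon_L$, where $\eta'=2^{|\beta-1|}\eta$.

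The map $t\mapsto2t/r+3$ sends $[-2r,-r]$ to $[-1,1]$ and $[r,2r]$ to $[5,7]$. Expand $\tilde p$ in Legendre polynomials of the new variable. The $j$-th coefficient is at most $(2j+1)(\eta'+\varepsilon_L)$ in absolute value, and the $j$-th Legendre polynomial is at most $14^j$ in absolute value on $[5,7]$. Since $\sum_{j<L}(2j+1)=L^2\le4^L$, on $[r,2r]$ we have
\[
p\le56^L(\eta'+\varepsilon_L)+\varepsilon_L\le56^L\eta'+4e^{1000rd}8^{-L}.
\]
Take $L=\lfloor\log_{56}(1/(8\eta'))\rfloor$. For small enough $\eta_0$ and $c_1$, we have $L\ge4$ and $1000rd\le L$. Then $p\le1/8+4(e/8)^4<1/4$ on $[r,2r]$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm4}}\label{app:C}

\subsection{The quantum algorithm}
Read the norms of the test vectors and draw $b$ uniformly from $[-\epsilon,\epsilon]$. Replace each margin by $\tilde\nu=a(f(x)+b)/(\sqrt m\|x\|)$. This adds a known constant to each $\nu_l$. So (\ref{eq:diff}) is unchanged among the inputs with these norms, and Theorem~\ref{thm3} holds for the new margins.

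Over the choice of $b$, we have $\PP[|\tilde\nu_l|\le r]\le\min(1,r/\epsilon)$. Take $\tau=\epsilon/(20N)$. As in (\ref{eq:soft}), measuring $\Psi_S$ gives at most $2N\tau/\epsilon=1/10$ wrong signs in expectation. The integral in (\ref{eq:W}) is at most $(1+\ln(20N))/\epsilon$. Let $W$ be $10N$ times this number. Then all signs are correct with probability at least $7/10$.\hfill$\blacksquare$

\subsection{The classical lower bound}
Use the training set of Section~\ref{sec:low}. Let the means of the test vectors be $N$ equally spaced points from $-2\epsilon$ to $2\epsilon$, with spacing $\Delta=4\epsilon/(N-1)$. Assign them by a uniformly random permutation $\sigma$. For large $n$, with probability at least $0.99$ every decision value is closer than $\min(\epsilon,\Delta/2)$ to its mean. A correct output is then a \emph{cut}: for some $1\le j<N$, it gives $-1$ exactly to the vectors with the $j$ smallest means.

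Let $p_{\sigma,j}$ be the probability of returning the $j$-th cut under $\sigma$. Let $p'_{\sigma,j}$ be the probability of returning the same string after the $j$-th and $(j+1)$-st smallest means are swapped. Then $\E_\sigma\sum_jp_{\sigma,j}\ge0.66$.

After the swap, the permutation is again uniform, and the string gives $-1$ to the ranks $1,\dots,j-1,j+1$. These strings are distinct for distinct $j$, and none of them is a cut. Hence $\E_\sigma\sum_jp'_{\sigma,j}\le0.34$.

The quantity $(\sqrt{p_{\sigma,j}}-\sqrt{p'_{\sigma,j}})^2$ is at most the relative entropy, in nats, between the transcripts before and after the swap. All means lie in $[-1/2,1/2]$. By the chain rule, this relative entropy is at most $\frac43\Delta^2$ times the expected number of queries, under $\sigma$, to the two swapped vectors. Each vector takes part in at most two swaps. For an algorithm with $T$ queries, the triangle inequality in $\ell_2$ therefore gives
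\[
\bigl(\sqrt{0.66}-\sqrt{0.34}\bigr)^2\le\E_\sigma\sum_j\Bigl(\sqrt{p_{\sigma,j}}-\sqrt{p'_{\sigma,j}}\Bigr)^2\le\tfrac83\Delta^2T.
\]
Thus $T=\Omega(N^2/\epsilon^2)$.\hfill$\blacksquare$

\end{document}
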